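\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Beyond the Jacod--Rei\ss{} rate: covariance estimation with a singular Brownian part and transversal jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A L\'evy process in dimension $d\ge2$, with jump activity at most $r\in(1,2)$, is observed at the times $i/n$ in $[0,1]$. In general, its Brownian covariance cannot be estimated faster than $(n\log n)^{-(2-r)/2}$. We show that one unknown direction without Brownian noise improves the rate for the whole matrix by a power of $n$, provided that the small jumps are transversal. This holds, for instance, if the L\'evy density is at most a multiple of $|x|^{-d-r}$. For bounded singular covariances the minimax rate is then $n^{-1/2}\vee(n\log n)^{-(2-r)/r}$, which is parametric exactly for $r\le4/3$. We also find the exact rate when the smallest eigenvalue is at most $n^{-\gamma}$, and one data-driven estimator attains all these rates. The exponent of the singular case persists for It\^o semimartingales with transversal jumps and bounded, time-regular characteristics, even if the kernel of the spot covariance moves randomly. There, for $r<4/3$, an estimator tuned to $r$ has the same limit law as the realized covariance of the unobserved continuous martingale part.
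\end{abstract}

\section{Introduction}
Multi-dimensional L\'evy models describe the joint movement of several prices by a Brownian part and a jump part. The covariance of the Brownian part is a basic object of inference. It is hard to estimate when the jumps have infinite variation, because many small jumps inside one sampling interval resemble a Brownian increment.

We observe a L\'evy process $X$ in $\R^d$, $d\ge2$, at the times $0,\Delta,\dots,n\Delta$, mainly with $\Delta=1/n$. Its law is determined by $\E e^{\ii\ip u{X_t}}=e^{-t\Psi(u)}$, where
\begin{equation}\label{LK}
\Psi(u)=-\ii\ip bu+\tfrac12\ip{Cu}u-\int\big(e^{\ii\ip ux}-1-\ii\ip ux\ind_{\{|x|\le1\}}\big)F(dx).
\end{equation}
The target is the matrix $C$. The drift $b$ and the L\'evy measure $F$ are unknown.

For $d=1$ and jumps of activity $r\in(1,2)$, \citet{JR} proved that the minimax rate at high frequency is $(n\log n)^{-(2-r)/2}$. The parametric rate thus ends at $r=1$. \citet{Pa} obtained this rate for $C^{12}$, with $r$ the activity of the co-jumps, and \citet{Pb} studied a data-driven frequency for her estimator, following \citet{Lep}. \citet{Liu} showed that for general It\^o semimartingales even the logarithmic gain is lost. \citet{JT} reach the parametric rate for $r>1$ by assuming that the infinite variation part is close to stable.

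Singular covariances arise when fewer Brownian motions than coordinates drive the process, or when one coordinate is of pure jump type, as \citet{TT} report for a volatility index. Inference on the rank for continuous processes is treated by \citet{JP}, \citet{RW} and \citet{St}. The closest work with jumps is \citet{BT}, who estimate a low-rank matrix at fixed $\Delta$ from the frequencies in an annulus. For L\'evy processes their rates are logarithmic.

Our main result is that the \emph{smallest} eigenvalue of $C$ governs the rate for the \emph{whole} matrix. Let $\Delta=1/n$, let $C$ be bounded with smallest eigenvalue at most $\lambda_n=n^{-\gamma}$, $\gamma\in[0,\infty]$, and let the jump activity be at most $r\in(1,2)$. Suppose also that the small jumps are transversal in the sense of Definition~\ref{def:class}. A L\'evy density bounded by a multiple of $|x|^{-d-r}$ suffices, with no symmetry, smoothness or stable-like form. Then the minimax rate is
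\begin{equation}\label{rate}
w_n=\max\Big\{n^{-1/2},\ \Big(\frac{\lambda_n}{n\log n}\Big)^{\frac{2-r}2},\ (n\log n)^{-\frac{2-r}r}\Big\},
\end{equation}
and one estimator attains it without knowing any parameter of the class (Theorem~\ref{thm:main}). For $\gamma=0$ this is the Jacod--Rei\ss{} rate. For singular $C$ the critical activity moves from $1$ to $4/3$, and at $r=3/2$ the exponent rises from $1/4$ to $1/3$. Theorem~\ref{thm:sv} extends the exponent of the singular case to It\^o semimartingales whose characteristics are bounded and regular in time, with a central limit theorem for $r<4/3$.

The reason is simple. If $Cv=0$, the process $\ip vX$ reveals jumps down to size $n^{-1/r}$, far below the Brownian scale $n^{-1/2}$. Transversality ensures that the jumps which it misses carry little variance in any direction. To use this, we translate the estimator of \citet{Pa} in frequency space, along a long segment on which the characteristic function stays large. The resulting bias is positive semi-definite. Adaptation then amounts to minimizing a penalized trace, and the quasi-monotonicity of the characteristic function assumed in \citet{Pb} is not needed.

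Section~\ref{sec:cf} treats the empirical characteristic function and its level sets. Section~\ref{sec:ad} introduces the model and the estimator, whose errors are bounded in Section~\ref{sec:err}. Section~\ref{sec:bal} contains the oracle inequality and the minimax rates, and Section~\ref{sec:sv} the extension to stochastic volatility. Section~\ref{sec:disc} discusses the results. The remaining proofs are in Sections~\ref{sec:p2} and~\ref{sec:p6}.

\section{Estimating the characteristic function}\label{sec:cf}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $K$ and $\delta$ denote positive constants which may change from line to line. They depend only on the dimensions and on the fixed parameters in the assumptions. The same holds for the threshold implicit in ``for large $n$''. The two lemmas of this section are proved in Section~\ref{sec:p2}.

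\begin{assumption}\label{as:1}
We have $0<\Delta\le1$ and, for some $M\ge1$,
\[
\|C\|\le M,\qquad \int(1\wedge|x|^2)F(dx)\le M,\qquad \Delta F(|x|>\sqrt n)\le Mn^{-1/2}.
\]
\end{assumption}
For $\Delta=1/n$ the last condition follows from the one before it.

Put $\Delta_jX=X_{j\Delta}-X_{(j-1)\Delta}$ and $N=\lfloor n/4\rfloor$. As in \citet{JT}, we symmetrize the increments. The vectors $Z_j=\Delta_{2j}X-\Delta_{2j-1}X$, $j\le2N$, are i.i.d.\ with characteristic function $\varphi=e^{-\Delta\psi}$, where
\begin{equation}\label{psi}
\psi(u)=2\operatorname{Re}\Psi(u)=\ip{Cu}u+4\int\sin^2\big(\ip ux/2\big)F(dx).
\end{equation}
The two halves of the sample give the independent estimators
\[
\widehat\varphi_1(u)=\frac1N\sum_{j=1}^N\cos\ip u{Z_j},\qquad
\widehat\varphi_2(u)=\frac1N\sum_{j=N+1}^{2N}\cos\ip u{Z_j}.
\]

\begin{lemma}\label{lem:unif}
Under Assumption~\ref{as:1}, the event $\mathcal E=\{\sup_{|u|\le n}|\widehat\varphi_1(u)-\varphi(u)|\le n^{-1/4}\}$ satisfies $\Pm(\mathcal E^c)\le Kn^{-1/4}$.
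\end{lemma}

\begin{lemma}\label{lem:shift}
Under Assumption~\ref{as:1}, $\varphi(u+w)\ge e^{-16M}\varphi(u)^2$ for all $u\in\R^d$ and $|w|\le2\Delta^{-1/2}$.
\end{lemma}

\subsection{Level sets}
We index the frequencies by the size of the characteristic function. This makes the bound for the stochastic error increasing by construction.

\begin{definition}
For $0<a\le1$ let
\[
\mathcal B(a)=\{u:\ |u|\le n,\ \varphi(tu)\ge a\text{ for all }|t|\le1\},
\]
and define $\widehat{\mathcal B}(a)$ in the same way from $\widehat\varphi_1$. For integers $1\le\ell\le L:=\lfloor(\log n)/6\rfloor$, let $\widehat u_\ell$ be the longest vector in $\widehat{\mathcal B}(e^{-\ell})$, with ties broken lexicographically. Put
\[
U_\ell=\max\{|u|:u\in\mathcal B(2e^{-\ell})\},\qquad
\mathcal U_\ell=\{u\in\mathcal B(e^{-\ell}/2):|u|\ge U_\ell\}.
\]
\end{definition}
For large $n$ we have $n^{-1/4}\le e^{-L}/2$. On $\mathcal E$ it follows that $\mathcal B(2e^{-\ell})\subset\widehat{\mathcal B}(e^{-\ell})\subset\mathcal B(e^{-\ell}/2)$. Therefore
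\begin{equation}\label{level}
\widehat u_\ell\in\mathcal U_\ell\quad\text{for all }\ell\le L,\qquad\text{on }\mathcal E.
\end{equation}

\section{Adaptive parameter estimation}\label{sec:ad}
\subsection{Statistical model}
\begin{definition}\label{def:class}
Let $r\in(1,2)$, $M\ge1$, $\kappa>0$ and $\lambda\in[0,1]$. A L\'evy measure $F$ has \emph{activity at most $r$} if
\begin{equation}\tag{A}\label{A}
\int\big(1\wedge|x|^2h^{-2}\big)F(dx)\le Mh^{-r},\qquad0<h\le1.
\end{equation}
It is \emph{transversal} for a unit vector $v$ if
\begin{equation}\tag{T}\label{T}
\int_{\{|x|\le1,\ |\ip vx|\le h\}}|x|^2F(dx)\le Mh^{2-r},\qquad0<h\le1.
\end{equation}
The class $\mathcal L^r_{M,\kappa}(\lambda)$ consists of the L\'evy processes with $\|C\|\le M$ and $\lambda_{\min}(C)\le\lambda$ for which \eqref{A} holds, and \eqref{T} holds for every unit vector $v$ with $\ip{Cv}v\le\kappa$.
\end{definition}
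Condition \eqref{A} follows from the usual bound $\int(1\wedge|x|^r)F(dx)\le M$, and it implies $F(|x|>h)\le Mh^{-r}$. It bounds the variance of the jumps in a ball of radius $h$ by $Mh^{2-r}$. Condition \eqref{T} asks for the same bound in a slab. Here are two examples, with suitable $M$.

\smallskip
\noindent\textbf{(a) Dominated densities.} Let $F$ have a density at most $\mu|x|^{-d-r}$. Scaling gives \eqref{A}. Since $1<r<2$,
\begin{equation}\label{slab}
\int_{|x_1|\le h}|x|^{2-d-r}dx=\int_{\R^{d-1}}(1+|y|^2)^{\frac{2-d-r}2}dy\int_{-h}^h|t|^{1-r}dt=Kh^{2-r}.
\end{equation}
Hence \eqref{T} holds for all $v$. Both constants are proportional to $\mu$.

\smallskip
\noindent\textbf{(b) Idiosyncratic jumps.} If $F$ lives on the coordinate axes and satisfies \eqref{A}, then \eqref{T} holds for all $v$ whose coordinates are bounded away from zero. This covers two assets with the same Brownian part and independent jumps, for small $\kappa$.

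\subsection{The translated spectral estimator}
Let $e_1,\dots,e_d$ be the standard basis, $u\in\R^d$ and $V\ge1$. For a continuous function $g$ on $\R^d$ define the symmetric matrix
\[
\mathcal A_{u,V}[g]^{jl}=\frac1{4V^2}\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\int_{-1}^1(1-|t|)\,g(tu+\epsilon Ve_j+\epsilon'Ve_l)\,dt.
\]
This is a discrete Hessian averaged over the segment $[-u,u]$. Second derivatives of $\Psi$ are a familiar tool, see \citet{NR}. Each entry is bounded by $V^{-2}$ times an average of $|g|$ over the frequencies that appear. Put
\begin{gather*}
\mathcal K(y)=\int_{-1}^1(1-|t|)e^{\ii ty}dt=\frac{2(1-\cos y)}{y^2},\qquad S_V(x)=\frac1V\big(\sin(Vx_j)\big)_{j\le d},\\
f_{u,V}(x)=\mathcal K(\ip ux)\,S_V(x)S_V(x)^\top.
\end{gather*}
Note that $0\le\mathcal K(y)\le1\wedge4y^{-2}$, $1-\mathcal K(y)\le1\wedge y^2$ and $|S_V(x)|^2\le|x|^2\wedge dV^{-2}$.

\begin{lemma}\label{lem:id}
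We have $\mathcal A_{u,V}[e^{\ii\ip\cdot x}]=-f_{u,V}(x)$ and
\[
\mathcal A_{u,V}[\Psi]=\mathcal A_{u,V}[\psi/2]=C+D_V(u),\qquad D_V(u):=\int f_{u,V}(x)F(dx).
\]
The matrix $D_V(u)$ is positive semi-definite.
\end{lemma}
\begin{proof}
The first identity follows from $\sum_{\epsilon=\pm1}\epsilon e^{\ii\epsilon Vx_j}=2\ii\sin(Vx_j)$. The operator annihilates affine functions and maps $\frac12\ip{C\,\cdot}\cdot$ to $C$. Thus \eqref{LK} and Fubini's theorem give $\mathcal A_{u,V}[\Psi]=C+D_V(u)$, and we may take real parts. Finally, each $f_{u,V}(x)$ is positive semi-definite.
\end{proof}

Until Section~\ref{sec:sv} we take $V=\Delta^{-1/2}$ in the estimator, and we set
\[
\widehat C_\ell=-\frac1{2\Delta}\,\mathcal A_{\widehat u_\ell,V}\big[\log(\widehat\varphi_2\vee n^{-1})\big].
\]
If $\widehat u_\ell$ is replaced by $0$, the entry $(1,2)$ is the contrast between the diagonal and the antidiagonal used by \citet{Pa,Pb}. By Lemma~\ref{lem:id},
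\begin{equation}\label{dec}
\widehat C_\ell-C=D_V(\widehat u_\ell)+H_\ell,\qquad
H_\ell=-\frac1{2\Delta}\,\mathcal A_{\widehat u_\ell,V}\Big[\log\frac{\widehat\varphi_2\vee n^{-1}}\varphi\Big].
\end{equation}
We call these the deterministic and the stochastic error.

\subsection{The selection rule}
Up to the constant $\tr C$ and the stochastic error, $\tr\widehat C_\ell$ equals the trace of the bias, which dominates its norm. We can therefore minimize upper confidence bounds, as is done for intersection bounds \citep{CLR}.

\begin{definition}
Let $s_n(\ell)=e^{4\ell}n^{-1/2}$, and let $\widehat\ell$ be the smallest minimizer of $\tr\widehat C_\ell+s_n(\ell)$ over $1\le\ell\le L$. The adaptive estimator is $\widehat C=\widehat C_{\widehat\ell}$.
\end{definition}
It depends only on the data, $n$ and $\Delta$.

\section{Analysis of the deterministic and the stochastic error}\label{sec:err}
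\begin{lemma}\label{lem:bias}
If \eqref{A} holds and \eqref{T} holds for $v$, then $\tr D_V(Uv)\le K(U^{r-2}+V^{-2})$ for all $U>0$ and $V\ge1$.
\end{lemma}
\begin{proof}
The jumps with $|x|>1$ contribute at most $dMV^{-2}$. The left side of \eqref{T} is constant for $h\ge1$, so \eqref{T} holds for all $h>0$. Split the unit ball into the sets $\{U|\ip vx|\le1\}$ and $\{2^j<U|\ip vx|\le2^{j+1}\}$, $j\ge0$. Its contribution is at most
\[
MU^{r-2}+\sum_{j\ge0}4^{1-j}M(2^{j+1}/U)^{2-r}\le KU^{r-2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stoch}
Under Assumption~\ref{as:1}, for large $n$ and all $\ell\le L$, we have $\E[\ind_{\mathcal E}\|H_\ell\|]\le Ke^{2\ell}n^{-1/2}$.
\end{lemma}
\begin{proof}
Condition on $Z_1,\dots,Z_N$ and suppose that $\mathcal E$ occurs. By \eqref{level} and Lemma~\ref{lem:shift}, every frequency $\xi$ entering $H_\ell$ satisfies
\[
\varphi(\xi)\ge\delta e^{-2\ell}\ge\delta n^{-1/3}\ge n^{-1}.
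\]
If $\widehat\varphi_2(\xi)\ge\varphi(\xi)/2$, the logarithm in \eqref{dec} has modulus at most $2|\widehat\varphi_2(\xi)-\varphi(\xi)|/\varphi(\xi)$. It always has modulus at most $\log n$. By Lemma~\ref{lem:AH}, its conditional mean modulus is at most
\[
\frac2{\varphi(\xi)\sqrt N}+e^{-N\varphi(\xi)^2/8}\log n\le Ke^{2\ell}n^{-1/2}.
\]
Average over $\xi$ and use $\Delta V^2=1$.
\end{proof}

\section{Balancing principle and minimax rates}\label{sec:bal}
The first result needs neither \eqref{A} nor \eqref{T}, nor any assumption on the rank.

\begin{theorem}\label{thm:oracle}
Grant Assumption~\ref{as:1}. For large $n$ and every $\epsilon\in(0,1)$, with probability at least $1-\epsilon-Kn^{-1/4}$,
\[
\|\widehat C-C\|\le\min_{1\le\ell\le L}\Big\{\sup_{u\in\mathcal U_\ell}\tr D_V(u)+\tfrac32s_n(\ell)\Big\}+K\epsilon^{-4}n^{-1/2}.
\]
\end{theorem}
\begin{proof}
Put $\Xi=2d\sqrt n\sum_{\ell\le L}e^{-3\ell}\|H_\ell\|$ and $\zeta=\Xi^4n^{-1/2}$. Since $\Xi e^{3\ell}\le e^{4\ell}+\Xi^4$,
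\[
|\tr H_\ell|\le d\|H_\ell\|\le\tfrac12s_n(\ell)+\tfrac12\zeta.
\]
Write $B_\ell=\tr D_V(\widehat u_\ell)$. The definition of $\widehat\ell$ and \eqref{dec} give, for every $\ell$,
\[
B_{\widehat\ell}+\tfrac12s_n(\widehat\ell)\le B_\ell+\tfrac32s_n(\ell)+\zeta.
\]
The deterministic error is positive semi-definite, so
\[
\|\widehat C-C\|\le B_{\widehat\ell}+\|H_{\widehat\ell}\|\le B_\ell+\tfrac32s_n(\ell)+\tfrac32\zeta.
\]
Lemma~\ref{lem:stoch} gives $\E[\ind_{\mathcal E}\Xi]\le K$. Markov's inequality, Lemma~\ref{lem:unif} and \eqref{level} complete the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Delta=1/n$, $d\ge2$, $r\in(1,2)$, $M\ge1$, $\kappa>0$ and $\lambda_n=n^{-\gamma}$ with $\gamma\in[0,\infty]$, where $n^{-\infty}=0$. If $\gamma=0$, assume $\kappa\ge M$, so that \eqref{T} holds for all $v$. With $w_n$ from \eqref{rate},
\begin{equation}\label{up}
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\mathcal L^r_{M,\kappa}(\lambda_n)}\Pm\big(\|\widehat C-C\|>Aw_n\big)=0.
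\end{equation}
Moreover, for some $\delta>0$,
\begin{equation}\label{low}
\liminf_{n\to\infty}\inf_{\check C}\sup_{\mathcal L^r_{M,\kappa}(\lambda_n)}\Pm\big(\|\check C-C\|\ge\delta w_n\big)\ge\tfrac14,
\end{equation}
where the infimum runs over all estimators. In particular, the rate is $n^{-1/2}$ if and only if $r\le4/3$ and $\gamma\ge(r-1)/(2-r)$.
\end{theorem}

For real $\ell\ge1$ put
\[
\overline U_\ell=\min\{(n\ell/\lambda_n)^{1/2},(n\ell)^{1/r}\},\qquad\text{so that}\qquad w_n=n^{-1/2}\vee\overline U_{\log n}^{\,r-2}.
\]

\begin{proof}[Proof of \eqref{up}]
Assumption~\ref{as:1} holds on the class. Let $v_0$ be a unit eigenvector for $\lambda_{\min}(C)$, let $\ell\le L$ and put $U=\overline U_\ell/(20M)$. For large $n$ we have $1\le U\le n$. By \eqref{psi} and \eqref{A}, for $|t|\le1$,
\[
\Delta\psi(tUv_0)\le(\lambda_nU^2+4MU^r)/n\le0.3\,\ell\le\ell-\log2.
\]
Hence $U_\ell\ge\overline U_\ell/(20M)$.

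Now let $u\in\mathcal U_\ell$ and $v=u/|u|$. From $\varphi(u)\ge e^{-\ell}/2$ we get $\ip{Cu}u\le2n\ell$, and so
\[
\ip{Cv}v\le Kn\ell/\overline U_\ell^{\,2}\le K(\lambda_n\vee n^{1-2/r}).
\]
If $\gamma>0$, this is at most $\kappa$ for large $n$. Thus \eqref{T} holds for $v$ in all cases. Lemma~\ref{lem:bias} yields
\[
\sup_{u\in\mathcal U_\ell}\tr D_V(u)\le K(\overline U_\ell^{\,r-2}+n^{-1}).
\]

We have $\overline U_1^{\,r-2}=n^{-a}$ with $a=(2-r)\min\{(1+\gamma)/2,1/r\}$. If $a\ge1/2$, apply Theorem~\ref{thm:oracle} with $\ell=1$. If $a<1/2$, apply it with $\ell=\lfloor(1/2-a)(\log n)/8\rfloor$. In that case $\overline U_\ell^{\,r-2}\le Kw_n$ and, for large $n$,
\[
s_n(\ell)\le n^{-a-(1/2-a)/2}\le n^{-a}/\log n\le w_n.
\]
The last assertion of the theorem restates the condition $a\ge1/2$.
\end{proof}

\subsection{The lower bound}
The bound \eqref{low} holds even if $C$ is known up to a scalar factor. It follows from the next proposition by the usual reduction to a test of two hypotheses. As in \citet{JR}, we make two exponents agree at all accessible frequencies. Here a stable background is needed in addition, to close the directions that the Brownian part leaves open.

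\begin{prop}\label{prop:low}
Let $C_0$ be a covariance matrix with $\|C_0\|=1/2$ and $\lambda_{\min}(C_0)=\lambda_n/2$. For large $n$ there are $\epsilon\in[\delta w_n,1]$ and two symmetric L\'evy processes with covariances $C_0$ and $(1+\epsilon)C_0$, such that both satisfy \eqref{A} and \eqref{T} with $M=1$ for all $v$, and the laws of $(X_{i/n})_{i\le n}$ are within total variation distance $1/2$.
\end{prop}
\begin{proof}
Suppose first that $w_n=n^{-1/2}$. Take $F=0$ and $\epsilon=(dn)^{-1/2}$. The Kullback--Leibler divergence is at most $nd(\epsilon-\log(1+\epsilon))/2\le1/4$, and Pinsker's inequality applies.

Suppose now that $w_n=\overline U_{\log n}^{\,r-2}$. Let $F_0(dx)=\mu|x|^{-d-r}dx$. By example (a), we can fix $\mu>0$ so that every measure below $2F_0$ satisfies \eqref{A} and \eqref{T} with $M=1$. The triplet $(0,C_0,F_0)$ has the exponent
\[
\Psi_0(u)=\tfrac12\ip{C_0u}u+\mu'|u|^r\ge\tfrac14\lambda_n|u|^2+\mu'|u|^r
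\]
for some $\mu'>0$. Take $U=K_0\overline U_{\log n}$ with $K_0\ge1$ so large that
\begin{equation}\label{damp}
\Psi_0(u)\ge(3d+4)\,n\log n\qquad\text{for }|u|\ge U.
\end{equation}

Fix a smooth even function $\chi:\R^d\to[0,1]$ which equals $1$ for $|u|\le1$ and $0$ for $|u|\ge2$. Let $g$ be the real, even Schwartz function with
\[
\int e^{\ii\ip ux}g(x)\,dx=\tfrac12\ip{C_0u}u\chi(u).
\]
Then $\int g=0$. Also $|g(x)|\le K_1|x|^{-d-r}$, uniformly in $C_0$, because $g$ is linear in $C_0$. Put
\[
\epsilon=\mu U^{r-2}/K_1,\qquad F_1(dx)=F_0(dx)+\epsilon U^{d+2}g(Ux)\,dx.
\]
Then $0\le F_1\le2F_0$, and $\delta w_n\le\epsilon\le1$ for large $n$. The triplet $(0,(1+\epsilon)C_0,F_1)$ has the exponent
\[
\Psi_1(u)=\Psi_0(u)+\tfrac\epsilon2\ip{C_0u}u\big(1-\chi(u/U)\big)\ge\Psi_0(u).
\]

The function $h=e^{-\Psi_0/n}-e^{-\Psi_1/n}$ is smooth and vanishes for $|u|\le U$. For $|u|\ge1$, the partial derivatives of $\Psi_0$ and $\Psi_1$ of orders $1,\dots,d$ are bounded by $K|u|$. Hence $|\partial^\alpha h(u)|\le K|u|^de^{-\Psi_0(u)/n}$ for $|\alpha|\le d$. Let $p_0,p_1$ be the densities of one increment. The Cauchy--Schwarz inequality, Plancherel's identity and \eqref{damp} give
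\begin{align*}
\|p_0-p_1\|_{L^1}^2&\le K\int(1+|x|^2)^d(p_0-p_1)^2dx\le K\sum_{|\alpha|\le d}\|\partial^\alpha h\|_{L^2}^2\\
&\le Kn^{-3d-4}\int|u|^{2d}e^{-\mu'|u|^r/n}du\le Kn^{-4}.
\end{align*}
So the distance between the laws of $n$ increments is at most $K/n$.
\end{proof}

\subsection{Low-frequency observations}
At a fixed sampling distance, the known rates for a nonzero Brownian part under infinite jump activity are logarithmic \citep{NR,BT}. In the singular case the same estimator $\widehat C$ converges polynomially for jumps of variance gamma type.

\begin{corollary}\label{cor:lf}
Let $\Delta=1$, $\|C\|\le M$ and $\det C=0$, and let $F$ have a density at most $M(|x|^{-d}\wedge|x|^{-d-1})$. Then $\|\widehat C-C\|=O_{\Pm}(n^{-\alpha})$, uniformly over these processes, for some $\alpha=\alpha(d,M)>0$. If also $F(\R^d)\le M$, one can take $\alpha=1/2$.
\end{corollary}
\begin{proof}
Assumption~\ref{as:1} holds with a larger constant. The projection of $(1\wedge|x|^2)F(dx)$ onto any line has a density bounded by $M\int_{\R^{d-1}}(|y|^{2-d}\wedge|y|^{-d-1})dy<\infty$. Since $\mathcal K$ is integrable, $\tr D_1(u)\le K/|u|$.

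For $u\in\ker C$, \eqref{psi} gives $\psi(u)\le K_2\log(e+|u|)$ with some $K_2\ge1$. Thus $U_\ell\ge n\wedge(e^{(\ell-1)/K_2}-e)$. Theorem~\ref{thm:oracle} with $\ell=\lfloor(\log n)/16\rfloor$ gives $\alpha=1/(16K_2)$. If $F(\R^d)\le M$, then $\psi\le4M$ on $\ker C$, so $U_\ell=n$ for $\ell=\lceil4M\rceil+1$.
\end{proof}

\section{Stochastic volatility and a moving kernel}\label{sec:sv}
Let $\Delta=1/n$ and $t_i=i/n$. We now observe the It\^o semimartingale
\[
X_t=X_0+\int_0^tb_s\,ds+X^c_t+\int_0^t\!\!\int_{|x|\le1}x\,(\mu^X-\nu)(ds,dx)+\int_0^t\!\!\int_{|x|>1}x\,\mu^X(ds,dx).
\]
Here $X^c=\int\sigma\,dW$ for a $q$-dimensional Brownian motion $W$, and the jump measure $\mu^X$ has the compensator $\nu=F_t(dx)\,dt$. The target is $\int_0^1c_t\,dt$ with $c_t=\sigma_t\sigma_t^\top$. Let $\Gamma_t$ be the exponent \eqref{LK} of $(b_t,0,F_t)$, and let $\Psi_t$ be that of $(b_t,c_t,F_t)$. All coefficients are progressively measurable, and $\E_t$ denotes conditional expectation given $\mathcal F_t$.

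\begin{assumption}\label{as:2}
For some $r\in(1,2)$, $M\ge1$ and $\kappa>0$, the following hold for all $0\le s\le t\le1$.
\begin{enumerate}
\item[(i)] We have $|b_t|\le M$, $|\sigma_t|\le M$ and $\det c_t=0$. The measure $F_t$ satisfies \eqref{A}, and it satisfies \eqref{T} for all unit vectors $v$ with $\ip{c_tv}v\le\kappa$.
\item[(ii)] The volatility is an It\^o semimartingale
\[
\sigma_t=\sigma_0+\int_0^t\tilde b_\tau\,d\tau+\sum_{p=1}^q\int_0^t\tilde\sigma^p_\tau\,dW^p_\tau+Y_t,
\]
where $|\tilde b_t|\le M$, $|\tilde\sigma_t|\le M$, and $Y$ is a purely discontinuous martingale whose spot L\'evy measures satisfy \eqref{A}.
\item[(iii)] For all $\xi\in\R^d$,
\[
\E_s|\tilde\sigma_t-\tilde\sigma_s|^2\le M(t-s),\qquad\E_s|\Gamma_t(\xi)-\Gamma_s(\xi)|^2\le M(1+|\xi|)^{2r}(t-s).
\]
\end{enumerate}
\end{assumption}

Leverage and common jumps of $X$ and $\sigma$ are allowed. The kernel of $c_t$ may rotate, so the target may have full rank. The condition on $\Gamma$ is a conditional form of the continuity condition in \citet{Liu}. Suppose that the drift, $a$ and $\Phi$ are bounded and have the regularity required of $\tilde\sigma$. Then the condition holds for $F_t=a_tF$ with $F$ satisfying \eqref{A}. It also holds for a jump part $\int\Phi_{s-}dZ_s$, where $Z$ is a pure jump L\'evy process with bounded jumps satisfying \eqref{A}, because the exponent of $Z$ has a gradient of order $(1+|\xi|)^{r-1}$.

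Fix $0<\eta\le(2-r)/16$ and put
\[
U=n^{\min\{3/4,\,1/r\}-4\eta},\quad T=n^\eta U,\quad V=n^{1/2-\eta},\quad k=\lceil\log^2n\rceil,\quad m=\lceil1/\eta\rceil.
\]
Let $\mathcal N$ be a $1/n$-net of the unit sphere with at most $Kn^d$ points. We track a direction of low volatility by
\[
\widehat v_i=\operatorname*{arg\,max}_{v\in\mathcal N}\ \frac1k\sum_{l=i-k+1}^i\cos\big(T\ip v{\Delta_lX}\big),
\]
with ties broken in a fixed order.

So short a window does not allow us to take the logarithm of an empirical characteristic function. We obtain the exponent by extrapolation in the sampling step instead. Related combinations of several steps appear in \citet{Sta} and \citet{Zh}. Let $\mathcal J=\{1,k,2k,\dots,mk\}$ and $\beta_j=\prod_{l\in\mathcal J\setminus\{j\}}l/(l-j)$. These Lagrange weights satisfy
\begin{equation}\label{beta}
\sum_{j\in\mathcal J}\beta_jP(j)=P(0)\ \text{ for polynomials of degree at most }m,\qquad|\beta_j|\le K/k\ \text{ for }j\ne1.
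\end{equation}
The estimator is
\[
\widetilde C=\sum_{i=k}^{n-mk}\zeta_i,\qquad\zeta_i=\sum_{j\in\mathcal J}\frac{\beta_j}j\,f_{U\widehat v_i,V}\big(X_{t_{i+j}}-X_{t_i}\big).
\]

\begin{theorem}\label{thm:sv}
Under Assumption~\ref{as:2}, for large $n$,
\begin{equation}\label{sv}
\E\Big\|\widetilde C-\sum_{i=1}^n\Delta_iX^c(\Delta_iX^c)^\top\Big\|\le K\Big(U^{r-2}+\frac1{\sqrt n\log n}\Big),
\end{equation}
where $K$ depends only on $d,q,r,M,\kappa,\eta$. Consequently:
\begin{enumerate}
\item[(a)] If $r<4/3$ and $\eta$ is so small that $(3/4-4\eta)(2-r)>1/2$, then $\sqrt n(\widetilde C-\int_0^1c_t\,dt)$ converges stably in law to a conditionally centered Gaussian matrix $\mathcal Z$ with
\begin{equation}\label{var}
\E[\mathcal Z^{jl}\mathcal Z^{j'l'}\mid\mathcal F]=\int_0^1\big(c_t^{jj'}c_t^{ll'}+c_t^{jl'}c_t^{lj'}\big)dt.
\end{equation}
\item[(b)] If $r\ge4/3$, then $\E\|\widetilde C-\int_0^1c_t\,dt\|\le Kn^{-(2-r)/r+4\eta}$.
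\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:p6}. The processes of Proposition~\ref{prop:low}, with $\lambda_n=0$ and $C_0$ of rank one, satisfy Assumption~\ref{as:2}. Hence $\min\{1/2,(2-r)/r\}$ is the minimax exponent in this model too.

\section{Discussion}\label{sec:disc}
\textit{Comments on the assumptions.} Neither singularity nor transversality gives the improvement alone. The case $\gamma=0$ of Theorem~\ref{thm:main} shows this for transversality. For singularity, append a zero coordinate to a one-dimensional process and apply the lower bound of \citet{JR}.

\textit{Comments on the balancing principle.} A frequency of order $n^{1/r}$ already appears in Section~5 of \citet{Pb}, as the solution of a balancing equation. The corresponding bias $n^{-(2-r)/r}$ lies below the lower bound of \citet{Pa}, so it is out of reach over the class used there. Theorem~\ref{thm:main} identifies a setting in which it is the true order of the jump error, up to a logarithm.

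\textit{Comments on what remains open.} The estimator of Theorem~\ref{thm:sv} uses $r$. For $r\ge4/3$ its upper bound exceeds the lower bound by an arbitrarily small power of $n$. We do not claim that the exponent $\alpha(d,M)$ in Corollary~\ref{cor:lf} is optimal. All results are asymptotic, for fixed $d$, and the tuning constants were chosen to keep the proofs short.

\section{Proofs for Section~\ref{sec:cf}}\label{sec:p2}
\subsection*{Proof of Lemma~\ref{lem:unif}}
The two increments forming $Z_1$ contain a jump larger than $\sqrt n$ with probability at most $2Mn^{-1/2}$. Once these jumps are removed, $Z_1$ is centered with second moment at most $2(dM+nM)$. Hence $\Pm(|Z_1|>n)\le Kn^{-1/2}$.

Let $\mathcal G$ be an $n^{-2}$-net of $\{|u|\le n\}$ with at most $Kn^{3d}$ points. For $|u-u'|\le n^{-2}$ we have $|\cos\ip uz-\cos\ip{u'}z|\le n^{-1}+2\cdot\ind_{\{|z|>n\}}$. Therefore
\[
\sup_{|u|\le n}|\widehat\varphi_1-\varphi|\le\max_{\mathcal G}|\widehat\varphi_1-\varphi|+\Big(\frac2n+2\Pm(|Z_1|>n)+\frac2N\sum_{j\le N}\ind_{\{|Z_j|>n\}}\Big).
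\]
By Lemma~\ref{lem:AH}, the maximum exceeds $n^{-1/4}/2$ with probability at most $Kn^{3d}e^{-N/(8\sqrt n)}$. The bracket has mean at most $Kn^{-1/2}$, so it exceeds $n^{-1/4}/2$ with probability at most $Kn^{-1/4}$. \qed

\subsection*{Proof of Lemma~\ref{lem:shift}}
From \eqref{psi} and $|\sin(x+y)|\le|\sin x|+|\sin y|$ we get $\psi(u+w)\le2\psi(u)+2\psi(w)$. Moreover,
\[
\psi(w)\le M|w|^2+\int(4\wedge|w|^2|x|^2)F(dx)\le8M/\Delta.
\]
Thus $\varphi(u+w)\ge\varphi(u)^2\varphi(w)^2\ge e^{-16M}\varphi(u)^2$. \qed

\section{Proofs for Section~\ref{sec:sv}}\label{sec:p6}
Throughout, $n$ is large, and $\Ot(x)$ denotes a quantity of norm at most $K(\log n)^Kx$. The choice of the parameters gives
\begin{equation}\label{par}
\begin{gathered}
V\le\sqrt n\le U\le n^{3/4},\qquad\Delta U^r\le n^{-4\eta},\qquad\Delta T^r\le n^{-3\eta},\\
\Delta^2U^2\le\Delta^2T^2\le n^{-1/2-6\eta},\qquad V^{r-4}\le n^{-1-5\eta}.
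\end{gathered}
\end{equation}
If a measure $\pi$ on $(0,\infty)$ satisfies $\pi(z>h)\le Kh^{-r}$ for $h\le1$, then for $\theta\ge1$
\begin{equation}\label{layer}
\int(z\wedge1)(1\wedge\theta z)\,\pi(dz)\le K\int_0^{1/\theta}\theta h^{1-r}dh+K\int_{1/\theta}^1h^{-r}dh\le K\theta^{r-1}.
\end{equation}
With $\theta=1\vee|\xi|$, the integrand in \eqref{LK} at $\xi$ is bounded by $K\theta(|x|\wedge1)(1\wedge\theta|x|)$. Hence $|\Gamma_t(\xi)|\le K(1+|\xi|)^r$. The jumps of $\sigma$ are bounded by $2M$, so Assumption~\ref{as:2}(ii) gives
\begin{equation}\label{sig}
\E_t|\sigma_{t+s}-\sigma_t|^2\le Ks,\qquad|\E_t\sigma_{t+s}-\sigma_t|\le Ks,\qquad|\E_tc_{t+s}-c_t|\le Ks.
\end{equation}
We repeatedly use variation of constants in the following form: if $y'=-zy+g$ almost everywhere, $\operatorname{Re}z\ge0$ and $y(0)=0$, then $|y(s)|\le\int_0^s|g|$.

\begin{lemma}\label{lem:dir}
The event $\Omega_i=\{\Delta T^2|\sigma_{t_i}^\top\widehat v_i|^2\le9\}\in\mathcal F_{t_i}$ satisfies $\Pm(\Omega_i^c)=\Ot(n^{-1/2-6\eta})$.
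\end{lemma}
\begin{proof}
Put $s=t_{i-k}$, $R_t=\int_s^t(\sigma_\tau-\sigma_s)dW_\tau$, $X'=X-R$ and $a(v)=\Delta T^2|\sigma_s^\top v|^2/2$. After time $s$, the process $X'$ has the constant volatility $\sigma_s$. It\^o's formula and variation of constants give, for $i-k<l\le i$,
\[
\big|\E_{t_{l-1}}\cos(T\ip v{\Delta_lX'})-e^{-a(v)}\big|\le K\Delta T^r\le1/20.
\]
By Lemma~\ref{lem:AH}, outside an event of probability at most $Kn^de^{-k/800}\le K/n$, the average of these $k$ cosines is within $1/10$ of $e^{-a(v)}$ for all $v\in\mathcal N$.

By \eqref{sig}, $\E|\Delta_lR|^2\le Kk\Delta^2$. Markov's inequality for second moments shows that, outside a further event of probability at most $Kk\Delta^2T^2$,
\[
\frac Tk\sum_{l=i-k+1}^i|\Delta_lR|\le\frac1{10}\qquad\text{and}\qquad\Delta T^2|\sigma_{t_i}-\sigma_s|^2\le1.
\]
Then the criterion defining $\widehat v_i$ is uniformly within $1/5$ of $e^{-a(v)}$. Some $v\in\mathcal N$ lies within $1/n$ of $\ker c_s$, and it has $e^{-a(v)}\ge9/10$. Hence $e^{-a(\widehat v_i)}\ge1/2$ and $a(\widehat v_i)\le1$. It follows that $\sqrt\Delta\,T|\sigma_{t_i}^\top\widehat v_i|\le\sqrt2+1<3$. Now use \eqref{par}.
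\end{proof}

The next expansion is of the type studied by \citet{JT} and \citet{To}. We need it at frequencies much larger than $\sqrt n$.

\begin{lemma}\label{lem:exp}
Let $|\xi|\le3U$ and $0\le s\le mk\Delta\le1-t$. On the event $\{\Delta|\sigma_t^\top\xi|^2\le1\}$,
\[
\E_te^{\ii\ip\xi{X_{t+s}-X_t}}=e^{-s\Psi_t(\xi)}(1+s^2\Theta)+\Ot(n^{-1/2-4\eta}),
\]
where $\Theta$ is $\mathcal F_t$-measurable, does not depend on $s$, and satisfies $\Delta^2|\Theta|\le K$.
\end{lemma}
\begin{proof}
Shift time so that $t=0$. Put $z=\Psi_0(\xi)$, $a=\sigma_0^\top\xi$ and
\[
\rho_s=\sigma_s-\sigma_0,\quad R_s=\int_0^s\rho\,dW,\quad E_s=e^{\ii\ip\xi{X_s-X_0-R_s}},\quad g_s=\Gamma_s(\xi)-\Gamma_0(\xi).
\]
We have $\operatorname{Re}z\ge0$ and $|a|\le\Delta^{-1/2}$. The conditional $L^2$ norms of $\rho_s$, $R_s$ and $g_s$ are $\Ot(\Delta^{1/2})$, $\Ot(\Delta)$ and $\Ot(U^r\Delta^{1/2})$, respectively.

The process $E_s+\int_0^s(z+g_\tau)E_\tau\,d\tau$ is a bounded martingale with continuous part $\ii\int E\,\ip a{dW}$. Let
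\[
y_0(s)=\E_0E_s,\qquad y_1(s)=\E_0[\rho_sE_s],\qquad y_2(s)=\E_0[R_sE_s].
\]
The product rule gives, for almost all $s$,
\begin{align*}
y_0'&=-zy_0-\E_0[g_sE_s],\\
y_1'&=-zy_1-\E_0[g_s\rho_sE_s]+\E_0\Big[\Big(\tilde b_s+\ii\sum_pa_p\tilde\sigma_s^p+\int y\,(e^{\ii\ip\xi x}-1)\,\Pi_s(dx,dy)\Big)E_s\Big],\\
y_2'&=-zy_2-\E_0[g_sR_sE_s]+\ii y_1a,
\end{align*}
where $\Pi_s$ is the spot L\'evy measure of $(X,\sigma)$. The martingale terms have mean zero because $E$ and $\rho$ are bounded and $R$ has moments of all orders. Applying \eqref{layer} to the image of $\Pi_s$ under $(x,y)\mapsto|x|\vee|y|$ bounds the integral against $\Pi_s$ by $KU^{r-1}$.

We solve these equations in turn. The first gives $y_0=e^{-sz}+\Ot(U^r\Delta^{3/2})$. Put $\Lambda=\ii\sum_pa_p\tilde\sigma_0^p$, so that $|\Lambda|\le K\Delta^{-1/2}$. Replacing $\tilde\sigma_s$ by $\tilde\sigma_0$ in the second equation costs $\Ot(1)$. Thus
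\[
y_1'=-zy_1+\Lambda e^{-sz}+\Ot(U^r\Delta+1+U^{r-1}).
\]
Since $U\Delta\le1$, we obtain $y_1=s\Lambda e^{-sz}+\Ot(U^{r-1}\Delta)$. The third equation becomes
\[
y_2'=-zy_2+\ii s\Lambda a\,e^{-sz}+\Ot(U^r\Delta^{3/2}+U^{r-1}\Delta^{1/2}),
\]
whence $y_2=\frac\ii2s^2\Lambda a\,e^{-sz}+\Ot(U^{r-1}\Delta^{3/2})$. Finally, expanding $e^{\ii\ip\xi{R_s}}$ to first order,
\begin{align*}
\E_0e^{\ii\ip\xi{X_s-X_0}}&=y_0+\ii\xi^\top y_2+\Ot(U^2\Delta^2)\\
&=e^{-sz}\big(1-\tfrac12s^2\xi^\top\Lambda a\big)+\Ot(U^r\Delta^{3/2}+U^2\Delta^2).
\end{align*}
Take $\Theta=-\frac12\xi^\top\Lambda a$, for which $\Delta^2|\Theta|\le KU\Delta$, and use \eqref{par}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sv}}
Write $X_{t_{i+j}}-X_{t_i}=G_{ij}+J_{ij}$, where $G_{ij}$ is the increment of $X^c$, and put
\[
\zeta_i^c=\sum_{j\in\mathcal J}\frac{\beta_j}jG_{ij}G_{ij}^\top.
\]
The Burkholder--Davis--Gundy inequality gives $\E_{t_i}|G_{ij}|^p\le K(j\Delta)^{p/2}$ for $2\le p\le12$. It\^o's formula gives $|\E_{t_i}e^{\ii\ip\xi{J_{ij}}}-1|\le Kj\Delta(1+|\xi|)^r$. Averaging this over $\xi\sim N(0,\theta^2I)$ bounds $\E_{t_i}[1-e^{-\theta^2|J_{ij}|^2/2}]$, and so
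\begin{equation}\label{J}
\E_{t_i}\big[1\wedge\theta^2|J_{ij}|^2\big]\le Kj\Delta\theta^r,\qquad\theta\ge1.
\end{equation}

\smallskip
\noindent\textit{Step 1: conditional means.} On $\Omega_i$, every frequency $\xi$ entering $\mathcal A_{U\widehat v_i,V}$ satisfies $|\xi|\le3U$ and $\Delta|\sigma_{t_i}^\top\xi|^2\le Kn^{-2\eta}$. Lemma~\ref{lem:exp} applies, since $\widehat v_i$ is $\mathcal F_{t_i}$-measurable and takes finitely many values. Put $z=\Delta\Psi_{t_i}(\xi)$. Then $\operatorname{Re}z\ge0$ and $|z|\le Kn^{-2\eta}$. In the function
\[
j\mapsto\frac{e^{-jz}(1+j^2\Delta^2\Theta)-1}j,
\]
replace the exponential by its Taylor polynomial of degree $m-1$. For $j\in\mathcal J$ the error is $\Ot(|z|^m)=\Ot(n^{-2})$. The result is a polynomial in $j$ of degree at most $m$, with the value $-z$ at zero. By \eqref{beta},
\[
\sum_{j\in\mathcal J}\frac{\beta_j}j\Big(\E_{t_i}e^{\ii\ip\xi{X_{t_{i+j}}-X_{t_i}}}-1\Big)=-\Delta\Psi_{t_i}(\xi)+\Ot(n^{-1/2-4\eta}).
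\]
Apply $-\mathcal A_{U\widehat v_i,V}$ to both sides. Lemma~\ref{lem:id} and $V^{-2}=\Delta n^{2\eta}$ give
\[
\E_{t_i}\zeta_i=\Delta c_{t_i}+\Delta\int f_{U\widehat v_i,V}\,dF_{t_i}+\Ot(\Delta n^{-1/2-2\eta})\qquad\text{on }\Omega_i.
\]
On $\Omega_i$ we also have $\ip{c_{t_i}\widehat v_i}{\widehat v_i}\le9n/T^2\le9n^{-2\eta}\le\kappa$. So Lemma~\ref{lem:bias} bounds the last integral by $K(U^{r-2}+V^{-2})$.

On $\Omega_i^c$, the inequality $|S_V(G+J)|^2\le K|G|^2+K(1\wedge|J|^2)$ and \eqref{J} give $\E_{t_i}\zeta_i=\Ot(\Delta)$. By \eqref{sig} and $\sum_j\beta_j=1$, we always have $\E_{t_i}\zeta_i^c=\Delta c_{t_i}+\Ot(\Delta^2)$. With Lemma~\ref{lem:dir} we conclude that
\begin{equation}\label{mean}
\sum_i\E\big\|\E_{t_i}(\zeta_i-\zeta_i^c)\big\|\le KU^{r-2}+\Ot(n^{-1/2-2\eta}).
\end{equation}

\smallskip
\noindent\textit{Step 2: fluctuations.} Fix $i$ and $j$, drop them from the notation, and put $S=S_V(G+J)$ and $\omega=\mathcal K(U\ip{\widehat v_i}{G+J})$. Then
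\[
f_{U\widehat v_i,V}(G+J)-GG^\top=\omega(SS^\top-GG^\top)-(1-\omega)GG^\top.
\]
We have $|S-G|\le K(|J|\wedge V^{-1})+V^2|G|^3$. By \eqref{J} and \eqref{par},
\[
\E(|J|\wedge V^{-1})^4=\Ot(\Delta V^{r-4})=\Ot(\Delta^2n^{-5\eta}).
\]
Hence $S-G$ has $L^4$ norm $\Ot(\Delta^{1/2}n^{-\eta})$, and $\omega(SS^\top-GG^\top)$ has $L^2$ norm $\Ot(\Delta n^{-\eta})$. Next,
\[
\E(1-\omega)\le\Pm(\Omega_i^c)+2U^2\E\big[\ind_{\Omega_i}\ip{\widehat v_i}G^2\big]+2\E\big[1\wedge U^2|J|^2\big].
\]
By the definition of $\Omega_i$ and \eqref{sig}, the middle term is $\Ot(n^{-2\eta}+U^2\Delta^2)$. So $\E(1-\omega)=\Ot(n^{-2\eta})$. Since $0\le1-\omega\le1$, H\"older's inequality shows that $(1-\omega)GG^\top$ has $L^2$ norm $\Ot(\Delta n^{-\eta/2})$. Altogether, $\E|\zeta_i-\zeta_i^c|^2=\Ot(\Delta^2n^{-\eta})$.

The variable $\zeta_i-\zeta_i^c$ is $\mathcal F_{t_{i+mk}}$-measurable. After subtraction of their conditional means, these variables are uncorrelated at lags of at least $mk$. Thus
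\begin{equation}\label{fluct}
\E\Big|\sum_i\big(\zeta_i-\zeta_i^c-\E_{t_i}(\zeta_i-\zeta_i^c)\big)\Big|^2=\Ot(n^{-1-\eta}).
\end{equation}

\smallskip
\noindent\textit{Step 3: the coarse steps are negligible.} Put $Q_j=j^{-1}\sum_{i=k}^{n-mk}G_{ij}G_{ij}^\top$. The matrices $G_{ij}G_{ij}^\top-\int_{t_i}^{t_{i+j}}c_t\,dt$ are centered, have second moments at most $Kj^2\Delta^2$, and are uncorrelated at lags of at least $j$. Also, $j^{-1}\sum_i\int_{t_i}^{t_{i+j}}c_t\,dt$ differs from $\int_0^1c_t\,dt$ by at most $Kk/n$. Hence
\begin{equation}\label{Q}
\E\Big|Q_j-\int_0^1c_t\,dt\Big|\le K\sqrt{j/n},\qquad j\in\mathcal J.
\end{equation}
We have $\sum_i\zeta_i^c-Q_1=\sum_{j\ne1}\beta_j(Q_j-Q_1)$. By \eqref{beta} and \eqref{Q}, its $L^1$ norm is at most $K(kn)^{-1/2}$. Moreover, $Q_1$ is within $Kk/n$ of $\sum_{i=1}^n\Delta_iX^c(\Delta_iX^c)^\top$ in $L^1$. Together with \eqref{mean} and \eqref{fluct}, this proves \eqref{sv}.

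In case (a), the right side of \eqref{sv} is $o(n^{-1/2})$, and Lemma~\ref{lem:clt} applies. Part (b) follows from \eqref{sv} and \eqref{Q} with $j=1$. \qed

\appendix
\section{Classical results}
The first lemma is the Azuma--Hoeffding inequality. The second is a special case of Theorem~5.4.2 in \citet{JPr}.

\begin{lemma}\label{lem:AH}
Let $\xi_1,\dots,\xi_N$ take values in $[-1,1]$ and be adapted to a filtration $(\mathcal G_j)$. For $x>0$ and either sign,
\[
\Pm\Big(\pm\frac1N\sum_{j=1}^N\big(\xi_j-\E[\xi_j\mid\mathcal G_{j-1}]\big)\ge x\Big)\le e^{-Nx^2/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:clt}
If $X^c=\int\sigma\,dW$ with bounded $\sigma$, then $\sqrt n\big(\sum_{i=1}^n\Delta_iX^c(\Delta_iX^c)^\top-\int_0^1c_t\,dt\big)$ converges stably in law to a conditionally centered Gaussian matrix with conditional covariance \eqref{var}.
\end{lemma}

\end{document}
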